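# The price of adaptive resampling in particle-based additive smoothing: sharp bounds for AdaSmooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaSmooth resamples when the effective sample size (ESS) is small. Its stability theorem also forces resampling every $d$ steps, and the resulting variance bound is exponential in $d$. We determine the true role of this cap, for the ESS of any order $p\ge2$. Consider models whose unnormalized kernels lie between a probability measure and $\kappa\le\infty$ times that measure, with incremental weights at most $r$. If $(1+\sqrt5)/2\le r<2$, and the ESS threshold and backward-sampling frequency are fixed, the worst-case asymptotic variance at time $n$ is of order $n\min\{n,d,\kappa^{2/3},p/(p-2)\}$. For smaller $r$ it is linear in $n$. The cap is superfluous whenever $\kappa<\infty$. For $\kappa=\infty$, however, the usual rule ($p=2$, no cap) can give quadratic variance in a two-state model with a stable filter. No backward-sampling scheme removes the loss. With $N$ particles, $\kappa=\infty$, $(1+\sqrt5)/2<r<2$ and $2\le n\le cN/\log N$, the minimax mean squared error over all estimators built on the filter output is of order $(n/N)\min\{n,d,\log N,p/(p-2)\}$.

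## 1. INTRODUCTION

### 1.1 Background

Let $\chi$ be a probability measure on a space $\mathsf X_0$, and let $L_m$ be a bounded nonnegative kernel from $\mathsf X_m$ to $\mathsf X_{m+1}$ with density $\ell_m$. These define the path distributions
$$\phi_{0:n}(dx_{0:n})\propto\chi(dx_0)\prod_{m=0}^{n-1}L_m(x_m,dx_{m+1}),$$
whose last marginals $\phi_n$ are the filter distributions. *Additive smoothing* is the computation of $\phi_{0:n}h_n$, where
$$h_n(x_{0:n})=\sum_{m=0}^{n-1}\tilde h_m(x_m,x_{m+1}),\qquad |\tilde h_m|\le1. \tag{1}$$
Score functions and EM updates for hidden Markov models lead to sums of this kind. A smoother with $N$ particles is regarded as stable if its variance is $O(n/N)$.

Most particle filters resample only when the ESS drops below a threshold. We ask whether this rule is compatible with stable smoothing.

### 1.2 Previous work

When resampling takes place at every step, linear variance bounds are known under mixing conditions for forward-filtering backward-smoothing (Del Moral, Doucet and Singh, 2010; Dubarry and Le Corff, 2013), for the PaRIS (Olsson and Westerborn, 2017), and for more general backward kernels (Dau and Chopin, 2023).

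For ESS-triggered resampling, limit theorems were obtained by Douc and Moulines (2008) and Del Moral, Doucet and Jasra (2012). Whiteley, Lee and Heine (2016) proved that, under strong mixing, ESS control stabilizes the filter and the likelihood estimate. Huggins and Roy (2019) introduced the ESS of order $p$ and used $p=\infty$ to study particle Gibbs samplers. The limitations of the ESS as a diagnostic for importance sampling are discussed by Chatterjee and Diaconis (2018) and Elvira, Martino and Robert (2022).

The closest work is that of Mastrototaro, Olsson and Alenlöv (2022), henceforth MOA, whose AdaSmooth algorithm joins the two lines of research. Their Theorem 3.3 gives a linear variance bound under strong mixing, provided that resampling times are at most $d$ steps apart. The proof merges up to $d$ transitions into one, which raises the mixing constants to the power $d$. MOA suggest that the cap is dispensable in practice, but their bound says nothing without it.

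### 1.3 Our contribution

We remove the cap under the strong mixing assumption of MOA. We then find the worst-case asymptotic variance, up to constants, over a class of models in which resampling at every step is uniformly stable. Over this class the cap cannot be removed from the usual rule, and the correct dependence on it is linear. Any ESS order $p>2$ restores stability without a cap. Finally, we give a finite-sample lower bound for every way of processing the filter output, and an online smoother that attains it for $n\le cN/\log N$.

Section 2 describes the algorithms and Section 3 states the results. Section 4 presents the extremal models, and Section 5 concludes. The proofs are in the Appendix.

## 2. THE ALGORITHMS

Let $\nu$ be an initial proposal and $P_m$ proposal kernels. The weight functions are $w_{-1}=d\chi/d\nu$ and $w_m(x,\cdot)=dL_m(x,\cdot)/dP_m(x,\cdot)$. The filter starts with independent particles $\xi_0^i\sim\nu$ and weights $\omega_0^i=w_{-1}(\xi_0^i)$. Write $\Omega_m=\sum_i\omega_m^i$ and, for $p\in[2,\infty)$,
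$$\mathrm{ESS}_m=\Big(\sum_{i=1}^N(\omega_m^i/\Omega_m)^p\Big)^{-1/(p-1)}.$$
This is nonincreasing in $p$, and $p=2$ gives the usual ESS. Fix $\alpha\in(0,1)$ and $d\in\{1,2,\dots,\infty\}$.

**Algorithm 1 (adaptive filter, from time $m$ to $m+1$).** Let $s$ be the latest selection time before $m$, with $s=-1$ initially.

1. If $\mathrm{ESS}_m<\alpha N$ or $m-s=d$, *select*: draw indices $I^1,\dots,I^N$ independently with probabilities proportional to $(\omega_m^j)_j$, and reset all weights to one. Otherwise put $I^i=i$.
2. For each $i$, draw $\xi_{m+1}^i\sim P_m(\xi_m^{I^i},\cdot)$ and multiply the $i$th weight by $w_m(\xi_m^{I^i},\xi_{m+1}^i)$.

The smoothers below attach statistics $\tau_m^i$ to the particles, with $\tau_0^i=0$. They estimate $\phi_{0:m}h_m$ by $\bar\tau_m=\sum_i\omega_m^i\tau_m^i/\Omega_m$, and return zero if all weights vanish. The basic update is
$$\tau_{m+1}^i=\tau_m^{I^i}+\tilde h_m(\xi_m^{I^i},\xi_{m+1}^i). \tag{2}$$

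*AdaSmooth* uses (2), except at a subset of the selection times. At those times it draws $J^i$ with probabilities proportional to $(\omega_m^j\ell_m(\xi_m^j,\xi_{m+1}^i))_j$. It then averages (2) with the same expression evaluated at $J^i$ instead of $I^i$. We take the adjustment multipliers of MOA equal to one; see Remark B.3 for the general case.

For the finite-sample upper bound we use a second smoother. It requires known probability measures $\mu_{m+1}\le L_m(x,\cdot)$, and rests on the splitting of Nummelin (1978) in the retrospective form of Mykland, Tierney and Yu (1995).

**Algorithm 2 (regenerative smoother).** After each step of Algorithm 1, do the following independently for each $i$.

1. Mark the particle with probability $\{d\mu_{m+1}/dL_m(\xi_m^{I^i},\cdot)\}(\xi_{m+1}^i)$.
2. If it is unmarked, apply (2).
3. If it is marked, draw $J^i$ with probabilities proportional to $(\omega_m^j)_j$ and put $\tau_{m+1}^i=\bar\tau_m+\tilde h_m(\xi_m^{J^i},\xi_{m+1}^i)$.

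## 3. THEORETICAL RESULTS

For $r>1$ and $\kappa\in[1,\infty]$, let $\mathcal M(r,\kappa)$ be the class of models, together with their proposals, that satisfy the following condition.

**Assumption 1.** We have $w_m\le r$ for all $m\ge-1$, and there are probability measures $\mu_{m+1}$ such that
$$\mu_{m+1}\le L_m(x,\cdot)\le\kappa\mu_{m+1}\qquad\text{for all }m\ge0,\ x\in\mathsf X_m.$$
The upper bound is omitted when $\kappa=\infty$.

Multiplying $L_m$ by a constant changes neither the target nor the algorithms. After such a rescaling, the strong mixing assumption of MOA (their Assumption 4) gives Assumption 1 with finite $r$ and $\kappa$. We put
$$q=\frac p{p-2},\qquad\text{with } q=\infty\text{ for }p=2.$$

### 3.1 Asymptotic variance

Under $\mathbb E_s$, let $X_s\sim\phi_s$ and let the chain then move with the proposal kernels. For $s=-1$, start from $X_0\sim\nu$. Let $W_{s,m}$ be $w_s\cdots w_{m-1}$ divided by its mean, and define
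$$\mathrm{ess}(s,m)=(\mathbb E_sW_{s,m}^p)^{-1/(p-1)}.$$
In the *limit schedule*, a selection at time $s$ is followed by one at the first $m>s$ with $\mathrm{ess}(s,m)<\alpha$ or $m=s+d$. As in MOA, the backward-sampling times are determined by the selection times.

We write $\sigma_n^2(h_n)$ for the variance in the central limit theorem for $\sqrt N(\bar\tau_n-\phi_{0:n}h_n)$, when AdaSmooth follows the limit schedule (MOA, Theorem 3.2). Say that there are *no ties* if $\mathrm{ess}(s,m)\ne\alpha$ for all $s<m$. In that case the law of large numbers shows that the adaptive and limit schedules agree up to time $n$ with probability tending to one. Then $\sigma_n^2(h_n)$ is also the asymptotic variance of the adaptive algorithm.

Set
$$r_*=\frac{1+\sqrt5}2,\qquad \Lambda=\min\{n,\ d,\ \kappa^{2/3},\ q\}.$$

**Theorem 3.1 (upper bound).** Let Assumption 1 hold, with $r<2$ or $\kappa<\infty$. Suppose that backward sampling occurs at least once among any $\Delta$ consecutive selection times. Then, for all $n\ge1$ and all functionals (1),
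$$\sigma_n^2(h_n)\le Cn(\Delta+\Lambda).$$
If $r<r_*$, then $\sigma_n^2(h_n)\le Cn\Delta$. The constant $C$ depends only on $(\alpha,r)$ when $r<2$, and only on $(\alpha,r,\kappa)$ otherwise.

**Corollary 3.2.** If in addition $\kappa<\infty$, the usual rule $p=2$, $d=\infty$ gives $\sigma_n^2(h_n)=O(n\Delta)$.

Each of the four entries of $\Lambda$ is needed.

**Theorem 3.3 (lower bound).** For every $\alpha\in(0,1)$ there is $c>0$ such that the following statements hold for every backward-sampling schedule, with $\tilde h_m(x,x')=x'$.

(i) For all $n,d,\kappa,p$, some time-homogeneous model on $\{0,1\}$ in $\mathcal M(r_*,\kappa)$ has no ties and satisfies $\sigma_n^2(h_n)\ge cn\Lambda$.

(ii) For $p=2$ and $d=\infty$, a single time-inhomogeneous model on $\{0,1\}$ in $\mathcal M(r_*,\infty)$ has no ties and satisfies $\sigma_n^2(h_n)\ge cn^2$ for all large $n$.

For fixed $\alpha$, $\Delta$ and $r\in[r_*,2)$, the worst-case variance over $\mathcal M(r,\kappa)$ is therefore of order $n\Lambda$. The golden ratio is the exact value of $r$ at which the loss appears.

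The loss is caused by the selection rule, since $d=1$ gives linear variance throughout $\mathcal M(r,\infty)$ for every $r<2$. It does not affect filtering, whose asymptotic variance stays bounded in this class for all $d$ and $p$ (Remark B.3).

### 3.2 Finite sample sizes

Call an estimator *filter-based* if it is a measurable function of:

- all particles, indices and weights produced by Algorithm 1 up to time $n$;
- the functions $\ell_m(\xi_m^i,\cdot)$, for $m<n$ and $i\le N$;
- the functional, $\chi$, the proposals, the measures $\mu_m$, and independent randomness.

Its computing time is unrestricted. The definition covers forward-filtering backward-smoothing, the PaRIS, MCMC backward kernels, fixed-lag smoothing, Algorithm 2, and AdaSmooth with any adaptive backward-sampling rule. For $N\ge3$, set
$$\Lambda_N=\min\{n,\ d,\ \log N,\ q\}.$$

**Theorem 3.4 (lower bound for all filter-based estimators).** Let $r_*<r<2$. There is $c=c(\alpha,r)>0$ with the following property. For all $n\ge2$, $N\ge3$, $d$ and $p$, and every filter-based estimator $\hat\phi$, some finite-state model in $\mathcal M(r,\infty)$ and some functional (1) satisfy
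$$\mathbb E(\hat\phi-\phi_{0:n}h_n)^2\ge c\,\frac{n\Lambda_N}N.$$

**Theorem 3.5 (matching upper bound).** Let $r<2$. There are $c,C>0$, depending only on $(\alpha,r)$, such that for every model in $\mathcal M(r,\infty)$, every functional (1), $N\ge3$ and $1\le n\le cN/\log N$, Algorithm 2 satisfies
$$\mathbb E(\bar\tau_n-\phi_{0:n}h_n)^2\le C\,\frac{n\Lambda_N}N.$$

Neither theorem requires the absence of ties. Suppose that $r_*<r<2$ and $\log N\le n\le cN/\log N$. Then the minimax error is of order $n\log N/N$ under the usual ESS rule. It is of order $n/N$ under resampling at every step, and under the ESS rule of any fixed order $p>2$.

## 4. EXAMPLES

### 4.1 A two-state model

Let $\gamma=1/r_*$, so that $\gamma+\gamma^2=1$. Take $\chi=\nu=\delta_0$ and
$$L_m=\begin{pmatrix}1-\eta_m&\eta_m\\1&\gamma\end{pmatrix},\qquad P_m=\begin{pmatrix}1-\beta_m&\beta_m\\\gamma&\gamma^2\end{pmatrix},\qquad0<\eta_m\le\beta_m\le\tfrac14. \tag{3}$$
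With $\mu_{m+1}=(1-\eta_m,\eta_m)$, this model lies in $\mathcal M(r_*,\sup_m\gamma/\eta_m)$. When $\eta_m=\beta_m$, Algorithm 1 is a bootstrap filter, with potential $1$ on leaving state 0 and $r_*$ on leaving state 1.

A particle remains in the rare state 1 with probability $\gamma^2$, while its squared weight grows by the factor $\gamma^{-2}$. Long and short visits therefore make comparable contributions to the second moment of the weights, which is all that the usual ESS measures. Their contributions to the smoothing variance carry an extra factor, the squared length of the visit.

### 4.2 A model with hidden labels

Let $r_*<r<2$ and $\varrho=r-1$, so that $\varrho<1<r\varrho$. Divide time into windows of $k+1$ transitions. At local time 0 of a window, the only state is 0. At local times $1,\dots,k$, the states are $0$ and the *labels* $1,\dots,A$. Take $L_m(x,\cdot)=g_m(x)P_m(x,\cdot)$, where $g_m(0)=1$ and:

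- From local time 0, the proposal moves to each label with probability $\eta/A$, and otherwise to 0.
- From local times $1,\dots,k-1$, state 0 is kept. A label has potential $r$, is kept with probability $\varrho/r$, and otherwise moves to 0.
- From local time $k$, every state moves to 0. Label $j$ has potential $1+\varrho\,\mathsf b_j$, where the bits $\mathsf b_j\in\{0,1\}$ are specific to the window.

After the last complete window, use one-point spaces. This model lies in $\mathcal M(r,\infty)$. For the minorizing measure, take the unique row of $L_m$ at local time 0 and $\delta_0$ at all other times. The functional is $\tilde h_m(x,x')=\mathbf 1\{x\ne0\}$.

A filter-based estimator learns $\mathsf b_j$ only if some particle carries label $j$ to local time $k$. For the parameters chosen in Appendix D, the ESS rule leaves a fixed proportion of the bits unseen.

## 5. CONCLUSIONS

Under strong mixing, AdaSmooth is stable without forced resampling. Under the one-sided condition with $r_*\le r<2$, the usual ESS rule still stabilizes the filter but need not stabilize the smoother. A cap $d$ limits the loss to a factor of order $d$. The ESS of order three removes it and costs essentially the same to compute.

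Three questions remain open. We have not found the sharp dependence on $\alpha$, nor that on $\kappa$ when $r\ge2$. Our finite-sample upper bound concerns Algorithm 2, and we do not know whether AdaSmooth itself attains it.

## APPENDIX

## A. Notation and preliminaries

Fix $n$. Put $K=1/(2-r)$ if $r<2$ and $K=\kappa$ otherwise, and let $c_0=1/(rK)$. The constants $c,C$ depend only on $(\alpha,r,K)$. In proving upper bounds we may assume $p\le3$, because those proofs use only lower bounds on the ESS, which remain valid when $p$ is lowered to 3.

Add a time $-1$ with a one-point state space, and set $L_{-1}=\mu_0=\chi$, $P_{-1}=\nu$ and $\tilde h_{-1}=0$. We treat it as a selection time.

Write $\pi=\phi_{0:n}$, and $\mathbf E$ for expectation under $\pi$. Subtracting constants from the increments shifts the statistics and the target equally. We therefore use the increments $f_m=\tilde h_m-\pi\tilde h_m$, which satisfy $|f_m|\le2$. Define
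$$S_{j,m}=\sum_{i=j}^{m-1}f_i(X_i,X_{i+1}),\quad a_m=\mathbf E[S_{-1,m}\mid X_m],\quad u_m=\mathbf E[S_{m,n}\mid X_m],\quad U_{j,m}=a_j+S_{j,m},$$
$$\psi_m=L_m\cdots L_{n-1}1,\qquad\zeta_m(x,x')=w_m(x,x')\frac{\psi_{m+1}(x')}{\psi_m(x)}.$$
Under $\pi$, the states form a Markov chain with kernels $\Pi_m(x,dx')=\zeta_m(x,x')P_m(x,dx')$. These kernels define $u_m(x)$ for every $x$.

We shall use the inequality
$$zy^2\le C_\lambda\,(z\log_+^2z+e^{\lambda y}),\qquad y,z\ge0,\ \lambda>0, \tag{A.1}$$
which follows by separating the cases $z>e^{\lambda y/2}$ and $z\le e^{\lambda y/2}$.

**Lemma A.1.** We have $\sup\psi_m\le K\inf\psi_m$, $\zeta_m\le rK$ and $c_0\mu_{m+1}\le\Pi_m(x,\cdot)\le K\kappa\mu_{m+1}$. Moreover, $|u_m|\le C$, and $\mathbf E\exp\{cS_{j,m}^2/(m-j)\}\le C$ for $j<m$.

*Proof.* The measure $L_m(x,\cdot)-\mu_{m+1}$ is nonnegative and has mass at most $r-1$. Hence
$$\mu_{m+1}\psi_{m+1}\le\psi_m\le\mu_{m+1}\psi_{m+1}+(r-1)\sup\psi_{m+1}.$$
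For $r<2$ the first claim follows by backward induction. Otherwise it follows from $\psi_m\le\kappa\mu_{m+1}\psi_{m+1}$. The bounds on $\zeta_m$ and $\Pi_m$ then follow from $\inf\psi_{m+1}\le\psi_m\le r\sup\psi_{m+1}$.

The minorization gives $|\mathbf E[f_j\mid X_m=x]|\le2(1-c_0)^{j-m}$ for $j\ge m$, so $u_m$ is bounded. Finally, $S_{j,m}+u_m-u_j$ is a sum of $m-j$ bounded martingale differences, and Azuma's inequality applies. ∎

**Lemma A.2.** We have $\mathbf Ee^{c|a_m|}\le C$. For $0\le j\le m$ and any nonnegative function $z$ of $X_m$,
$$\mathbf E[zU_{j,m}^2]\le C\{(m-j)\,\mathbf Ez+1+\mathbf E[z\log_+^2z]\}.$$

*Proof.* Construct the chain so that each time $i\ge1$ is, independently with probability $c_0$, a regeneration at which $X_i$ is drawn afresh from $\mu_i$. Count time 0 as a regeneration. Let $R$ be the last regeneration at or before $m$. The age $T=m-R+1$ has a geometric tail.

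Given $R=i$, the path before time $i$ has its unconditional law and is independent of the path from time $i$ on. Since the increments are centred, $|a_m|\le2\mathbf E[T\mid X_m]$. Jensen's inequality gives the first claim.

Next,
$$|U_{j,m}|\le|U_{j,R-1}|\mathbf 1\{R>j\}+|a_j|+2T.$$
By the same independence,
$$\mathbf E[zU_{j,R-1}^2;R>j]=\sum_{i=j+1}^m\mathbf E[z;R=i]\,\mathbf EU_{j,i-1}^2\le C(m-j)\,\mathbf Ez.$$
For the other two terms, apply (A.1) with $y=|a_j|+2T$ and $\lambda$ small. ∎

Let $-1=s_0<s_1<\dots<s_B<n$ be the selection times of the limit schedule. Put $s_{B+1}=n$ and $o_b=s_b+1$. Let $\theta_b=1/2$ if backward sampling occurs at $s_b$, and $\theta_b=1$ otherwise. For the block $(s,t]=(s_b,s_{b+1}]$, define
$$Z_b=W_{s,t}\frac{\psi_t(X_t)}{\phi_t\psi_t}=\frac{\psi_s(X_s)}{\phi_s\psi_s}\prod_{m=s}^{t-1}\zeta_m,\qquad G_b=U_{o_b,t}+u_t.$$
Thus $Z_b$ is the density of the $\pi$-law of $X_{s:t}$ with respect to its law under $\mathbb E_s$. Put $e_0=V_0=V_{-1}=0$ and, for $b\ge1$,
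$$e_b=U_{o_{b-1},o_b}-a_{o_b},\qquad V_b=\theta_b\,\mathbf E[e_b^2+V_{b-1}\mid X_{o_b}].$$

**Lemma A.3.** The asymptotic variance is
$$\sigma_n^2(h_n)=\sum_{b=0}^B\mathbf E\Big[Z_b\big\{(G_b+\theta_be_b)^2+\theta_b^2V_{b-1}+(1-\theta_b)V_b\big\}\Big]. \tag{A.2}$$

*Proof.* For bounded weights and deterministic schedules, MOA (Theorem 3.2 and Section C.3 of the arXiv version) express the variance as an initial term plus five sums over $b\ge1$. Their backward statistic for block $b$ is our $U_{o_b,t}$, and their centred retro-prospective function is our $\psi_tG_b$. The initial term is $\mathbf E[Z_0G_0^2]$. With $v_b=\mathbf E[e_b^2\mid X_{o_b}]$, the five summands are, in order, the expectations of $Z_b$ times
$$G_b^2,\qquad(1-\theta_b)V_b,\qquad\theta_b^2(v_b+V_{b-1}),\qquad2\theta_b(1-\theta_b)G_be_b,\qquad\theta_b^2(2G_be_b+e_b^2-v_b).$$
In the second and fifth, we have moved a conditional expectation given $X_{o_b:t}$ from $Z_b$ to the other factor, and used $\mathbf E[e_b\mid X_{o_b:n}]=0$. Adding the five terms gives (A.2). ∎

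## B. Proof of Theorem 3.1

Fix a block $(s,t]$, with length $D=t-s$ and weight $Z$. We have $W_{s,t}\le rW_{s,t-1}$, and either $t-1=s$ or $\mathrm{ess}(s,t-1)\ge\alpha$. Therefore
$$\mathbf EZ^{p-1}=\mathbb E_sZ^p\le(rK)^p\alpha^{1-p}\le C,\qquad\mathbf EZ\le C,\qquad Z\le K(rK)^D. \tag{B.1}$$

The ESS controls a second moment averaged over the starting state. The next lemma turns this into control from the worst starting state, at most times. Put $H_t=1$ and, for $s\le m<t$,
$$H_m(x)=\int\zeta_m^2(x,x')H_{m+1}(x')\,P_m(x,dx').$$
Write $\bar H_m=\sup H_m$.

**Lemma B.1.** For every set $\mathcal I\subset\{s,\dots,t\}$,
$$\sum_{m\in\mathcal I}\bar H_m^{1/2}\le C(|\mathcal I|+\kappa).$$
If $r<r_*$, the same bound holds with $\kappa$ replaced by 1.

*Proof.* Let $i_m=\inf H_m$, $\delta_m=i_m-i_{m+1}$ and $F=H_{m+1}-i_{m+1}$. Since $\int\zeta_m\,dP_m(x,\cdot)=1$, we have $i_m\ge i_{m+1}\ge1$ and
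$$H_m(x)-i_{m+1}\ge\int\{(\zeta_m-1)^2+\zeta_m^2F\}\,dP_m(x,\cdot).$$
Also $i_s\le K\,\mathbf EZ$, so $\sum_m\delta_m\le C$.

If $\zeta\ge1/2$, then $\zeta F\le2\zeta^2F$. If $\zeta<1/2$, then $\zeta F\le F^{1/2}(1/4+\zeta^2F)$ and $1/4\le(\zeta-1)^2$. In both cases
$$\zeta F\le2\bar H_{m+1}^{1/2}\{(\zeta-1)^2+\zeta^2F\}.$$
Integrate against $P_m(x,\cdot)$, use $\Pi_m\ge c_0\mu_{m+1}$, and take the infimum over $x$. This gives
$$\mu_{m+1}F\le C\delta_m\bar H_{m+1}^{1/2}. \tag{B.2}$$

On the other hand, $H_m\le rK\,\Pi_mH_{m+1}\le rK(i_{m+1}+K\kappa\,\mu_{m+1}F)$. Hence
$$\bar H_m^{1/2}\le C+C\kappa\delta_m+\tfrac12\bar H_{m+1}^{1/2}.$$
Iterating gives $\bar H_m^{1/2}\le C+C\kappa\sum_{j\ge m}2^{m-j}\delta_j$. Summing over $\mathcal I$ proves the first claim.

For the second, let $y_m=\sup(\psi_m^2H_m)/\inf\psi_m^2$, so that $y_m\ge\bar H_m$ and $y_t\le K^2$. We have $\psi_m^2H_m\le rL_m(\psi_{m+1}^2H_{m+1})$ and $\inf\psi_m\ge\inf\psi_{m+1}$. Splitting off $\mu_{m+1}$ from $L_m$ and using (B.2),
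$$y_m\le rK^2\mu_{m+1}H_{m+1}+r(r-1)y_{m+1}\le C+Cy_{m+1}^{1/2}+r(r-1)y_{m+1}.$$
If $r<r_*$, then $r(r-1)<1$, and so $y_m\le C$. ∎

**Lemma B.2.** Let $z_m=\mathbf E[Z\mid X_m]$. For $0\le j\le m\le s+1$,
$$\mathbf E[z_mU_{j,m}^2]\le C(m-j+D\Lambda),\qquad\mathbf E[ZS_{s,t}^2]\le CD\Lambda.$$
If $r<r_*$, both bounds hold with $\Lambda$ replaced by 1.

*Proof.* The parameter $\kappa$ enters only through Lemma B.1, so the last statement follows from the same argument as the others.

By (B.1) and Jensen's inequality, both $z=Z$ and $z=z_m$ satisfy
$$\mathbf E[z\log_+^2z]\le C\min\{D,q\}^2.$$
For the bound by $q$ we used $\log_+^2z\le4z^{p-2}/(p-2)^2$. Lemma B.1 also gives $z_m\le C\max\{\bar H_s,\bar H_{s+1}\}\le C\kappa^2$. Since $D\le\min\{d,n+1\}$, it follows that
$$\mathbf E[z_m\log_+^2z_m]\le C\min\{D,q,1+\log\kappa\}^2\le CD\Lambda.$$
Lemma A.2 now gives the first bound.

Write $S=S_{s,t}$. Applying $zy\le z\log_+z+e^y$ with $y=cS^2/D$, we get
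$$\mathbf E[ZS^2]\le CD(1+\mathbf E[Z\log_+Z])\le CD\min\{D,q\}.$$
It remains to prove that $\mathbf E[ZS^2]\le CD\kappa^{2/3}$.

Under $Q=Z\pi/\mathbf EZ$, the path $X_{s:t}$ is Markov with kernels $Q_m=\zeta_m^2H_{m+1}P_m/H_m$. Fix two states $x,y$, and let $\bar P=P_m(x,\cdot)+P_m(y,\cdot)$ and $g=d\mu_{m+1}/d\bar P$. The density $\rho_x=dP_m(x,\cdot)/d\bar P$ is at most one, so
$$\zeta_m^2\rho_x\ge(\zeta_m\rho_x)^2\ge c_0^2g^2.$$
The same holds for $y$. Thus both rows of $Q_m$ dominate $c_0^2g^2\bar P/\bar H_m$. By the Cauchy–Schwarz inequality, this measure has mass at least $c_0^2/(2\bar H_m)$. The Dobrushin coefficient of $Q_m$ is therefore at most $1-c/\bar H_m$.

For an interval $\mathcal I$ of length $l\ge\kappa^{2/3}$, Hölder's inequality and Lemma B.1 give
$$\sum_{m\in\mathcal I}\frac1{\bar H_m}\ge\frac{l^3}{\big(\sum_{m\in\mathcal I}\bar H_m^{1/2}\big)^2}\ge\frac{cl^3}{(l+\kappa)^2}\ge\frac{c\,l}{4\kappa^{2/3}}.$$
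Hence covariances of increments at lag $l$ are bounded under $Q$ by $C\exp(-cl/\kappa^{2/3})$, and $\operatorname{Var}_QS\le CD\kappa^{2/3}$.

Finally, let $\bar S$ be the mean of $S$ under $Q$. Since $\mathbf E[1/Z]\le1$, we have $\pi(Z\ge1/2)\ge1/2$. Consequently
$$\tfrac12\bar S^2\le2\mathbf ES^2+2\mathbf E[(S-\bar S)^2;Z\ge\tfrac12]\le CD+4\,\mathbf EZ\operatorname{Var}_QS.$$
As $\mathbf E[ZS^2]=\mathbf EZ\,(\operatorname{Var}_QS+\bar S^2)$, the bound follows. ∎

*Proof of Theorem 3.1.* For $b\ge1$ we have $G_b+e_b=U_{o_{b-1},s}+S_{s,t}+u_t$. By convexity,
$$(G_b+\theta_be_b)^2\le C(1+S_{s,t}^2+U_{o_{b-1},s}^2+U_{o_b,o_b}^2).$$
For $b=0$ the last two terms are absent. By the Markov property and Lemma B.2, these squares contribute at most $Cn\Lambda$ to (A.2).

The $e_i$ are reverse martingale differences, so
$$\sum_{i=j+1}^b\mathbf E[e_i^2\mid X_{o_b}]=\operatorname{Var}(U_{o_j,o_b}\mid X_{o_b}).$$
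Moreover, $V_b=\sum_{i=1}^b\theta_i\cdots\theta_b\,\mathbf E[e_i^2\mid X_{o_b}]$ and $\theta_i\cdots\theta_b\le2^{-\lfloor(b-i+1)/\Delta\rfloor}$. With $j(b,l)=\max\{b-l\Delta,0\}$, this gives
$$V_b\le\sum_{l\ge1}2^{1-l}\,\mathbf E\big[U_{o_{j(b,l)},o_b}^2\mid X_{o_b}\big].$$
Apply Lemma B.2 and use $\sum_b(o_b-o_{j(b,l)})\le l\Delta n$. We obtain $\sum_b\mathbf E[Z_bV_b]\le Cn(\Delta+\Lambda)$. The same argument with $m=o_{b-1}$ bounds $\sum_b\mathbf E[Z_bV_{b-1}]$. When $r<r_*$, replace $\Lambda$ by 1 throughout. ∎

**Remark B.3.** Adjustment multipliers that are bounded above and away from zero, as they are under Assumption 4 of MOA, change $Z_b$ and $\mathrm{ess}(s,m)$ by bounded factors. Theorem 3.1 therefore extends to them, with constants depending also on these bounds.

For filtering, take $h_n$ to be a function of $x_n$ bounded by one. Then $e_b=V_b=0$ and $|G_b|\le2(1-c_0)^{n-s_{b+1}}$. Hence (A.2) and (B.1) give $\sigma_n^2\le C$.

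## C. Proof of Theorem 3.3

We use model (3). The step from time $-1$ is trivial and is omitted from the sums below; we identify the state at that time with 0. The normalizing factors are $\phi_mL_m1=1+\gamma\phi_m(1)\ge1$, and
$$\phi_{m+1}(1)\le\eta_m+\gamma\phi_m(1),\qquad\pi(X_m=1)\le K\phi_m(1). \tag{C.1}$$

*Step 1: a condition that prevents selection.* Suppose that $p\le3$ and $(p-2)l\le3$, and put
$$\epsilon=\sum_{j=s}^{s+l-1}\beta_j+l\Big(\phi_s(1)+\sum_{j=s}^{s+l-1}\frac{\eta_j^2}{\beta_j}\Big).$$
We claim that $\mathrm{ess}(s,m)>\alpha$ for $s<m\le s+l$ if $\epsilon$ is small enough in terms of $\alpha$.

Let $x_m$ and $y_m$ be the expectations under $\mathbb E_s$ of $(w_s\cdots w_{m-1})^p$ on $\{X_m=0\}$ and $\{X_m=1\}$. Then
$$x_{m+1}\le e^{4\beta_m}x_m+3y_m,\qquad y_{m+1}\le\frac{\eta_m^2}{\beta_m}x_m+r_*^{p-2}y_m.$$
For small $\epsilon$, induction gives $y_m\le10\epsilon/l$ and $x_m\le e^{4\epsilon}(1+30\epsilon)\le2$. Thus $\mathbb E_sW_{s,m}^p\le x_m+y_m\le1+C\epsilon$, which proves the claim.

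*Step 2: the contribution of a long block.* Suppose that a block $(s,t]$ has length at least $k$, and that $\sum_{j=s}^t(\eta_j+\phi_j(1))\le C$. We claim that, if $k$ exceeds a constant, the block contributes to (A.2) at least
$$ck^4\min_{s<j<t}\frac{\eta_j^2}{\beta_j}. \tag{C.2}$$

Discard the terms containing $V$. By Jensen's inequality, we may replace $e_b$ with $\mathbf E[e_b\mid X_{s:t}]=a_s+f_s-a_{s+1}$. Since $\pi(X_m=0)\ge3c_0/4$, Lemma A.2 shows that $a_m$ is bounded on $\{X_m=0\}$. Let $O$ be the number of visits to state 1 in the block. By (C.1), the contribution is at least
$$\mathbb E_s\big[Z_b^2(O-C)_+^2;\ X_s=X_{s+1}=0\big].$$
The hypothesis also gives $Z_b\ge c\,w_s\cdots w_{t-1}$.

Consider paths with a single run of ones, entered by a transition $j\to j+1$ with $s<j\le s+k/4$, and of length between $k/4$ and $k/2$. There are at least $ck^2$ such paths. The entries of $P_mw_m^2$ at $(0,0)$, $(0,1)$, $(1,1)$ and $(1,0)$ are
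$$\frac{(1-\eta_m)^2}{1-\beta_m},\qquad\frac{\eta_m^2}{\beta_m},\qquad1,\qquad r_*.$$
Each path therefore contributes at least $ck^2\eta_j^2/\beta_j$. This proves (C.2).

*Step 3: proof of (i).* Fix a small $\delta_0=\delta_0(\alpha)$ and put $k=\lfloor\delta_0\Lambda/2\rfloor$.

If $k$ is below a large constant $k_0(\alpha)$, then $\Lambda$ is bounded. In this case take $\chi=\nu$, and let all entries of $L_m=P_m$ equal $1/2$. Then $Z_b=1$, there are no ties, and (A.2) gives $\sigma_n^2\ge\sum_b\mathbf EG_b^2=n/4$.

Otherwise take $\delta\in[\delta_0/2,\delta_0]$ and
$$\beta_m=\beta=\delta/k,\qquad\eta_m=\eta=\delta k^{-3/2}.$$
Then $\gamma/\eta\le\kappa$ and $\phi_m(1)\le3\eta$. Since $3\le k\le q$, we have $p\le3$ and $(p-2)k\le3$. Step 1 applies with $l=k$ and $\epsilon\le5\delta$. As $d\ge k$, every block except possibly the last has length at least $k$. The blocks of length at least $k$ thus cover at least $n/2$ time steps.

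Blocks also have length at most $Ck$. Indeed, the all-zero path gives
$$\mathbb E_sW_{s,s+l}^2\ge\tfrac12e^{(l-1)(\beta-8\eta)},$$
while $8\eta\le\beta/2$ and $\mathrm{ess}(s,m)\le1/\mathbb E_sW_{s,m}^2$.

So there are at least $cn/k$ blocks to which Step 2 applies. Each contributes at least $ck^4\eta^2/\beta=c\delta k^2$. Hence $\sigma_n^2\ge cnk\ge c'n\Lambda$.

*Step 4: proof of (ii).* Take $\eta_m=\beta_m=\delta/(m+2)^2$ with $\delta\in[\delta_0/2,\delta_0]$. By (C.1), $\phi_m(1)\le C\delta/(m+2)^2$. Step 1 applies with $l=s+2$ and $\epsilon\le C\delta$. Hence the selection following one at time $s$ occurs after time $2s+2$.

At most one selection time therefore lies in $[n/2,n)$. For large $n$, some block has length at least $k=\lfloor n/5\rfloor$. Now (C.2) gives $\sigma_n^2\ge ck^4\delta/(n+2)^2\ge c'n^2$.

*Step 5: ties.* In both constructions, each $\mathrm{ess}(s,m)$ is analytic in $\delta\in(0,\delta_0]$ and tends to one as $\delta\to0$. Ties thus exclude only countably many values of $\delta$, and we choose any other. ∎

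## D. Proof of Theorem 3.4

Use the model of Section 4.2 with
$$k=\max\{1,\lfloor\Lambda_N/16\rfloor\},\qquad\eta=\delta(r\varrho)^{1-k},\qquad A=\lceil8Nr^{2-2k}\rceil,$$
where $\delta=\delta(\alpha,r)$ is small. Since $r^{2k-2}\le N$, we have $A\le9Nr^{2-2k}$. There are $M=\lfloor n/(k+1)\rfloor\ge n/(4k)$ windows.

Give the bits independent uniform priors. As in classical lower bounds for Monte Carlo integration (see Novak, 1988), it suffices to bound the Bayes risk.

*Step 1: selection is rare.* Call a window *quiet* if no selection occurs at its local times $1,\dots,k-1$. We show that the expected number of quiet windows is at least $M/2$.

This is trivial for $k=1$. If $k\ge2$, then $d\ge16k$, $p\le3$ and $(p-2)k\le1$. The cap therefore causes at most $M/8$ selections during the windows.

All weights are at least one, so the ESS can trigger selection only when
$$F_m=\log\Big(N^{-1}\sum_i(\omega_m^i)^p\Big)>\log(1/\alpha).$$
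Selection resets $F$ to zero. Let $\Theta_m$ be the share of the sum of $p$th powers of the weights that is carried by labelled particles, after any selection at time $m$. The next mutation increases $F$ by an amount in $[0,r^3\Theta_m]$. The number of ESS-triggered selections is thus at most $r^3\sum_m\Theta_m/\log(1/\alpha)$.

At local time $i$ of a window, let $x_i$ be the expected share of the total weight carried by labelled particles, and let $y_i$ be the expectation of $\Theta$. Selection preserves the former share in conditional mean, and mutation does not decrease any weight. Hence $x_i\le\eta\varrho^{i-1}$. Separating the cases with and without selection gives
$$y_1\le2\eta,\qquad y_{i+1}\le\varrho r^{p-1}y_i+x_{i+1}.$$
Since $r^{(p-2)k}\le2$, it follows that $y_i\le C\eta(r\varrho)^{i-1}$. As $r\varrho>1$, we get $\sum_{i\le k}y_i\le C\delta$.

For small $\delta$, the ESS therefore triggers at most $M/4$ selections in expectation. This proves the claim.

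*Step 2: many bits are unseen.* In a given window, let $N_k$ be the number of labelled particles at local time $k$, and let $\mathcal U$ be the number of labels unoccupied at that time. Conditioning one step at a time,
$$\mathbb E[N_k;\text{quiet}]\le N\eta(\varrho/r)^{k-1}=\delta Nr^{2-2k}\le A/8.$$
Thus $\mathbb E\,\mathcal U\ge A\,\mathbb P(\text{quiet})-A/8$. The sum of $\mathbb E\,\mathcal U$ over the windows is at least $MA/4$.

*Step 3: the unseen bits matter.* The windows are independent under $\pi$. Suppose that a fraction $v$ of the bits in a window equal one. The paths that carry a label for exactly $i$ steps have total unnormalized mass
$$1-\eta\quad(i=0),\qquad\eta\varrho^{i-1}\quad(0<i<k),\qquad\eta\varrho^{k-1}(1+\varrho v)\quad(i=k).$$
The window contributes to $\pi h_n$ the mean $T(v)$ of $i$ under these masses. For small $\delta$, the total mass is at most 2 and $T(v)\le1/2$. Therefore
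$$T'(v)=\frac{\eta\varrho^k\,(k-T(v))}{\text{total mass}}\ge\frac{k\eta\varrho^k}4.$$

The likelihood of the information available to a filter-based estimator does not involve the bits of unoccupied labels. Given that information, these bits remain independent and uniform. The conditional variance of $v$ is thus $\mathcal U/(4A^2)$, and that of $T(v)$ is at least $(\inf T')^2$ times as large. Summing over the windows, the Bayes risk is at least
$$\Big(\frac{k\eta\varrho^k}4\Big)^2\frac M{16A}\ge\frac{cMk^2\eta^2(r\varrho)^{2k-2}}N=\frac{c\delta^2Mk^2}N\ge\frac{c'n\Lambda_N}N.$$
Some choice of the bits has at least this risk. ∎

## E. Proof of Theorem 3.5

We use the centred increments of Appendix A. Let $\mathcal F_m$ be the history of the algorithm up to time $m$. Let $\Gamma_m$ be the product of $\Omega_s/N$ over the selection times $0\le s<m$. Define
$$Z_m^i=\frac{\Gamma_m\omega_m^i\psi_m(\xi_m^i)}{\chi\psi_0},\qquad Y_m^i=\tau_m^i+u_m(\xi_m^i),\qquad\langle F\rangle_m=\frac1N\sum_iZ_m^iF(Y_m^i),$$
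with $Z_{-1}^i=1$ and $Y_{-1}^i=0$. If all weights vanish, all later $Z_m^i$ are set to zero. Put $\bar Z_m=\langle1\rangle_m$ and $M_m=\langle\mathrm{id}\rangle_m$. When $\bar Z_n>0$, the estimation error is $M_n/\bar Z_n$.

*Step 1: two martingales.* Let $E_i$ denote expectation over one mutation and update from parent $i$, which produces $\zeta=\zeta_m$ and a new value $Y'$. With or without selection,
$$\mathbb E[\langle F\rangle_{m+1}\mid\mathcal F_m]=\frac1N\sum_iZ_m^i\,E_i[\zeta F(Y')]. \tag{E.1}$$
For a function $g$ of the new state,
$$E_i[\zeta g;\text{marked}]=\frac{\mu_{m+1}(\psi_{m+1}g)}{\psi_m(\xi_m^i)}.$$
In particular, $c_i=E_i[\zeta;\text{marked}]$ is at least $c_0$, and $Z_m^ic_i$ is proportional to $\omega_m^i$.

Update (2) alone would give $E_i[\zeta Y']=Y_m^i$. On the marked part of (E.1), the parent has law proportional to $\omega_m$ and is independent of the new state. Step 3 of Algorithm 2 therefore leaves the mean unchanged, and $\bar Z$ and $M$ are martingales.

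We also record that $|Y'-Y_m^i|\le C$ for an unmarked particle, and $|Y'-\bar\tau_m|\le C$ for a marked one.

*Step 2: localization.* Let $T$ be the first time at which $\bar Z_m\notin[1/2,2]$, and suppose that $m<T$. If selection occurs at $m$, then $Z_{m+1}^i\le2rK$. If not, the ESS condition gives $N^{-1}\sum_i(Z_m^i)^p\le C$, and $Z_{m+1}^i\le rKZ_m^i$. So for $0\le m\le T$, with $s$ the last selection time before $m$,
$$\frac1N\sum_i(Z_m^i)^p\le C,\qquad Z_m^i\le\min\{CN,\ 2(rK)^{m-s}\}. \tag{E.2}$$
For $m<T$, the $Z_{m+1}^i$ are conditionally independent, and the squares of their ranges sum to at most $CN$. Hoeffding's lemma, applied to the stopped martingale, gives
$$\mathbb P(T\le n)\le2e^{-cN/n}. \tag{E.3}$$

*Step 3: the spread of the statistics.* For a small $\lambda>0$, put
$$\hat Z_i=\frac{Z_m^i}{N\bar Z_m},\qquad\Phi^\pm=\sum_i\hat Z_ie^{\pm\lambda(Y_m^i-\bar\tau_m)},$$
$$R_m=\big(\langle e^{\lambda\,\cdot}\rangle_m\langle e^{-\lambda\,\cdot}\rangle_m\big)^{1/2}=\bar Z_m(\Phi^+\Phi^-)^{1/2}.$$
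Since $\hat Z_ic_i$ is proportional to $\omega_m^i$, Jensen's inequality gives
$$\sum_i\hat Z_ic_ie^{\pm\lambda(Y_m^i-\bar\tau_m)}\ge e^{-C\lambda}\sum_i\hat Z_ic_i.$$
In particular, $\Phi^\pm\ge c$. Together with (E.1) and the Cauchy–Schwarz inequality, this yields
$$\mathbb E[R_{m+1}\mid\mathcal F_m]\le e^{C\lambda}\bar Z_m\prod_\pm\min\{\Phi^\pm,(1-c_0)\Phi^\pm+1\}^{1/2}\le e^{C\lambda}\Big\{\Big(1-\frac{c_0}2\Big)^{1/2}R_m+\frac{2\bar Z_m}{c_0}\Big\}.$$
The last step distinguishes whether or not $\max\Phi^\pm\ge2/c_0$. Fixing $\lambda$ small enough, we obtain $\mathbb ER_m\le C$.

Let $\mathcal E_m=1+M_m^2+R_m$, and suppose that $m<T$. Put
$$\Phi=\Phi^++\Phi^-,\qquad y_i=(|Y_m^i-\bar\tau_m|-\lambda^{-1}\log\Phi)_+.$$
We have $\Phi\le CR_m^2$, and Jensen's inequality gives $|\bar\tau_m|\le2|M_m|+\lambda^{-1}\log\Phi$. Hence
$$\bar\tau_m^2\le C\mathcal E_m,\qquad(Y_m^i)^2\le C(\mathcal E_m+y_i^2),\qquad\sum_i\hat Z_ie^{\lambda y_i}\le2. \tag{E.4}$$

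*Step 4: a drift inequality.* Put $\Xi_m=N^{-1}\sum_i(Z_m^iY_m^i)^2$. By conditional independence,
$$\mathbb E[(M_{m+1}-M_m)^2\mid\mathcal F_m]\le N^{-1}\mathbb E[\Xi_{m+1}\mid\mathcal F_m]. \tag{E.5}$$
Let $m<T$. If selection occurs at $m$, the new weights $Z_{m+1}^i$ are bounded, and (E.1) and (E.4) give $\mathbb E[\Xi_{m+1}\mid\mathcal F_m]\le C\mathcal E_m$.

If there is no selection, put $v_i=E_i(\zeta-1)^2\le C$. Then
$$E_i[\zeta^2;\text{unmarked}]\le1-c_0+Cv_i^{1/2}\le1-c_0/2+Cv_i.$$
Combining this with (E.2), (E.4) and (A.1), we obtain
$$\mathbb E[\Xi_{m+1}\mid\mathcal F_m]\le\Big(1-\frac{c_0}4\Big)\Xi_m+C\mathcal E_m+\frac CN\sum_iv_i(Z_m^i)^2\log_+^2Z_m^i. \tag{E.6}$$

The last term can be summed over a whole block. Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(z)=\log_+^2(2z)$. Taylor's formula gives, for $z,\zeta\ge0$,
$$\Psi(z\zeta)-\Psi(z)-z\Psi'(z)(\zeta-1)\ge\tfrac38(\zeta-1)^2z^2\log_+^2z.$$
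With $\Psi_m=N^{-1}\sum_i\Psi(Z_m^i)$, the last term of (E.6) is therefore at most $C\,\mathbb E[\Psi_{m+1}-\Psi_m\mid\mathcal F_m]$.

Consider a random block $(s,t]$ with $s<T$. The differences $\Psi_{m+1}-\Psi_m$, for $s<m<t\wedge T$, telescope. By (E.2), their sum is at most
$$\Psi_{t\wedge T}\le C\min\{t-s,\log N,q\}^2\le C(t-s)\Lambda_N.$$
The sum over all blocks up to time $n$ is thus at most $Cn\Lambda_N$.

*Step 5: conclusion.* Multiply the drift inequalities by $\mathbf 1\{m<T\}$, take expectations, and sum over $m$. Using (E.5) and $\mathbb ER_m\le C$, we find that for $j\le n$,
$$\mathbb EM_{j\wedge T}^2\le\frac1N\sum_{m=0}^j\mathbb E[\Xi_m;m\le T]\le\frac CN\Big(n\Lambda_N+\sum_{m<j}\mathbb EM_{m\wedge T}^2\Big).$$
As $n\le N$, Gronwall's lemma gives $\mathbb EM_{n\wedge T}^2\le Cn\Lambda_N/N$.

The error is at most $2|M_n|$ on $\{T>n\}$, and at most $2n$ always. By (E.3), the mean squared error is therefore at most
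$$\frac{Cn\Lambda_N}N+8n^2e^{-cN/n}.$$
For $n\le c'N/\log N$ with $c'$ small, the second term is at most $8n/N$. ∎
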